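\documentclass[leqno,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\dn}{\downarrow}

\title{A stochastic maximum principle under probability distortion with atoms and unbounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

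\begin{document}
\maketitle

\begin{abstract}
We prove a first-order maximum principle for controlled diffusions whose running and terminal payoffs are evaluated by Choquet integrals. The payoffs may have atoms and may depend jointly on the state and the control. The distortions need not be convex or Lipschitz. We assume that the dynamics are differentiable and Lipschitz in the state, that the control entering the diffusion ranges over a convex set, and that the payoffs satisfy differentiability, growth and integrability conditions along the optimal trajectory. On atoms the usual weight $w'(1-F)$ is replaced by a random weight, one for each rule of breaking ties. The resulting condition is equivalent to first-order stationarity. For smooth Lipschitz payoffs, possibly random, a continuous distortion $w$ obeys the principle in all such systems if and only if it is absolutely continuous and $w'\exp(\lambda\sqrt{\log^+w'})$ is integrable for every $\lambda$. The Tversky--Kahneman distortion meets this condition, and Prelec's does so exactly when its exponent exceeds $1/2$. This extends a theorem of Liang and Xiong, and in their model it removes all their continuity and moment conditions on distributions.

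\medskip\noindent
{\bf Key words:} stochastic maximum principle, probability distortion, Choquet integral, cumulative prospect theory, rearrangement

\medskip\noindent
{\bf AMS subject classifications.} Primary 93E20; Secondary 49J52, 91G80.
\end{abstract}

\section{Introduction}

In the rank-dependent utility of Quiggin \cite{Q} and the cumulative prospect theory of Tversky and Kahneman \cite{TK}, the weight of an outcome depends on its rank. A payoff $\xi\ge0$ is valued by the Choquet integral
\[
V_w(\xi)=\int_0^\infty w(\PP(\xi>y))\,dy ,
\]
where $w$ is a \emph{distortion}, that is, a continuous nondecreasing map of $[0,1]$ onto itself. Two standard choices are those of \cite{TK} and of Prelec \cite{Pr}, respectively
\begin{equation}\label{TKP}
w(s)=\frac{s^\beta}{(s^\beta+(1-s)^\beta)^{1/\beta}},\qquad w(s)=\exp\big(-(\log(1/s))^\alpha\big),
\end{equation}
with exponents in $(0,1)$. Both have infinite slope at $0$ and at $1$.

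Portfolio choice under distortion in a complete market was solved by quantile methods in Jin and Zhou \cite{JZ}, He and Zhou \cite{HZ}, Xia and Zhou \cite{XZ} and Xu \cite{Xu}. For a nonlinear scalar state equation with a distorted running payoff, Liang and Xiong \cite{LX} obtained a maximum principle. It has the classical form, with each marginal utility multiplied by $w'(1-F_\xi(\xi))$, where $F_\xi$ is the distribution function of the corresponding optimal payoff. They require that the terminal state and the nonzero part of the control have continuous distributions, that $w'$ be bounded, and that several fourth and eighth moments be finite. Each utility is a function of one variable, and they leave the case of several variables as an open problem.

Other general results do not remove these restrictions. Isoh\"at\"al\"a and Haskell \cite{IH} assume a Fr\'echet differentiable risk function. The mean-field versions \cite{BLM,SS} of Peng's principle \cite{P} assume differentiability in the sense of Lions. A Choquet integral is in general not even G\^ateaux differentiable at a payoff with an atom. Bonalli and Bonnet \cite{BB} allow a nonsmooth terminal criterion, but it must be a finite coherent risk measure on $L^1$. For us this would mean that $w$ is convex and Lipschitz. Pfeiffer \cite{Pf} and H\"ofer and Soner \cite{HS} obtain optimality conditions by linearizing the criterion in the law. For $V_w$ the linearized utility is $x\mapsto\int_0^xw'(1-F_\xi(y))dy$. It generally has kinks at the atoms, and for \eqref{TKP} its slope is infinite beyond the range of $\xi$.

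Two examples show why the restrictions matter. Throughout, $T>0$ is fixed, $W$ is a $d$-dimensional Brownian motion on $(\Omega,\cF,\PP)$, and $(\cF_t)$ is its augmented filtration. We write $\E[Y;A]=\E[Y\one_A]$, and $\Phi$ is the standard normal distribution function.

\begin{example}[Investment with a floor]\label{ex1}
An investor in a Black--Scholes market maximizes the distorted power utility of terminal wealth. If the worst outcomes are overweighted as in the first formula of \eqref{TKP}, the optimal wealth is constant on an event of positive probability; see \cite{HZ,XZ} and Example \ref{exBS}. An atom also appears for the smooth distortion $w(s)=s^2$. So continuity of the optimal distribution fails in the simplest market.
\end{example}

\begin{example}[Consumption against a moving benchmark]\label{ex2}
Let the state consist of wealth $X^1$ and a habit level $X^2$. Consumption $c_t$, possibly chosen from a finite menu, produces the gain $\zeta_+((c_t-X^2_t)^+)$ and the loss $\zeta_-((c_t-X_t^2)^-)$, where $\zeta_\pm'(0+)=\infty$. The perturbations of \cite{LX} avoid the singularity at zero by preserving the sign of the control. Here a perturbation also moves $X^2$, and so it carries outcomes across the singularity.
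\end{example}

We prove a maximum principle that allows atoms, unbounded $w'$ and payoffs of several variables, under hypotheses (H.1)--(H.3) below (Theorem \ref{main}). It has two new features. First, an atom leaves the ranks undetermined, and optimality gives a multiplier for \emph{every} way of breaking the tie. This family of conditions is equivalent to first-order stationarity, and it rejects controls that a multiplier rule with Clarke's generalized gradient \cite{Cl} accepts. Second, the class of distortions is the largest possible for the systems we consider (Theorem \ref{sharp}). In the model of \cite{LX} the hypotheses on the optimal trajectory hold automatically (Corollary \ref{cor}). As in \cite{LX}, the control that enters the diffusion has a convex domain. A second control, absent from the diffusion, may have an arbitrary domain and satisfies a global maximum condition.

Section 2 states the problem and the results. Section 3 contains the proofs, Section 4 gives three applications, and Section 5 concludes.

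\section{Problem Formulation and Main Result}

For a real random variable $\xi$ and $0<s<1$ put
\[
\xi^\dn(s)=\inf\{y:\PP(\xi>y)\le s\},\qquad \xi^*=|\xi|^\dn .
\]
The same notation is used for functions on $(0,1)$ with Lebesgue measure. For a continuous function $w$ of bounded variation with $w(0)=0$, let
\[
V_w(\xi)=\int_0^1\xi^\dn(s)\,dw(s)
\]
when the integral converges absolutely. For $\xi\ge0$ and a distortion $w$ this is the integral of Section 1.

Let $U\subset\R^m$ be a convex Borel set with nonempty interior, and let $G$ be any measurable space. A control is a progressive process $(u,c)$ with values in $U\times G$. Either component may be absent. The state equation in $\R^n$ and the objective are
\begin{gather}
dX_t=b(t,X_t,u_t,c_t)\,dt+\sum_{i=1}^d\sigma^i(t,X_t,u_t)\,dW^i_t,\qquad X_0=x_0,\label{state}\\
J(u,c)=\sum_{j=1}^k\Big\{\int_0^TV_{\varpi_j}\big(f_j(t,X_t,u_t,c_t)\big)\,dt+V_{w_j}\big(g_j(X_T)\big)\Big\}.\label{J}
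\end{gather}
The data may be random. They are jointly measurable, $b,\sigma,f_j$ are progressive in $(t,\omega)$, and $g_j$ is $\cF_T$-measurable in $\omega$. The functions $\varpi_j,w_j$ need not be increasing. Thus $\varpi_j=-\varpi_-$ gives a loss term with distortion $\varpi_-$, and $\varpi_j(s)=s$ gives an ordinary expectation.

To treat all terms at once, let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Set $f_j(T,x,u,c)=g_j(x)$, $w_{j,T}=w_j$, and $w_{j,t}=\varpi_j$ for $t<T$. With $\xi^j_t=f_j(t,X_t,u_t,c_t)$ we then have $J=\sum_j\int V_{w_{j,t}}(\xi^j_t)\mu(dt)$.

\begin{definition}
A control is \emph{admissible} if \eqref{state} has a continuous adapted solution and
\begin{equation}\label{adm}
\sum_j\int\!\!\int_0^1|(\xi^j_t)^\dn(s)|\,|dw_{j,t}(s)|\,\mu(dt)<\infty .
\end{equation}
\end{definition}

\noindent{\bf Problem.} Maximize $J$ over all admissible controls.

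\medskip
Fix an admissible control $(\bar u,\bar c)$, with state $\bar X$ and payoffs $\bar\xi^j$. A bar on a function or on its derivative means evaluation at $(t,\bar X_t,\bar u_t,\bar c_t)$. Derivatives in $u$ are taken relative to $U$. Fix $\kappa\ge1$ and let $\chi(r)=r+r^\kappa$. If $\sigma$ does not depend on $x$, one may take $\chi(r)=e^{\kappa r}-1$ instead. Finally put
\[
e_\lambda(s)=\exp\big(\lambda+\lambda\sqrt{\log(1/s)}\big),\qquad \varrho_w=1+(w')^* .
\]
Our hypotheses are the following.

\begin{itemize}
\item[(H.1)] $b$ and $\sigma$ are differentiable in $(x,u)$, and Lipschitz in $x$ with a constant $L$ independent of $(t,\omega,u,c)$. Each $f_j$ is continuous in $(x,u)$.
\item[(H.2)] There are progressive processes $K^j\ge1$ and $\delta\ge0$, with $\delta_T=0$, such that the following holds $\mu\otimes\PP$-a.e. with $U_t=\{u\in U:|u-\bar u_t|\le\delta_t\}$. The restriction of $f_j(t,\cdot,\cdot,\bar c_t)$ to $\R^n\times U_t$ is differentiable at $(\bar X_t,\bar u_t)$, and
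\[
|f_j(t,x,u,\bar c_t)-f_j(t,\bar X_t,u,\bar c_t)|\le K^j_t\,\chi(|x-\bar X_t|),\qquad x\in\R^n,\ u\in U_t .
\]
\item[(H.3)] $\varpi_j$ and $w_j$ are absolutely continuous, and for all $j$ and $\lambda>0$,
\begin{equation}\label{H3}
\int\!\!\int_0^1\varrho_{w_{j,t}}(s)\,(K^j_t)^*(s)\,e_\lambda(s)\,ds\,\mu(dt)<\infty .
\end{equation}
\end{itemize}
No integrability is asked of derivatives in $u$. On $\{\delta=0\}$ the payoffs may be singular in $u$, and there we set $\bar f_{j,u}=0$.

\begin{remark}\label{remW}
Let $\cW$ be the class of absolutely continuous functions $w$ with $w(0)=0$ and
\[
\int_0^1|w'|\exp\big(\lambda\sqrt{\log^+|w'|}\big)\,ds<\infty\qquad\text{for all }\lambda>0 .
\]
For absolutely continuous $w$ this integrability is equivalent to
\begin{equation}\label{Weq}
\int_0^1(w')^*e_\lambda\,ds<\infty\qquad\text{for all }\lambda>0 .
\end{equation}
One implication follows from $(w')^*(s)\le\|w'\|_{L^1}/s$. For the other, at each $s$ either $(w')^*(s)\le s^{-1/2}$ or $\log(1/s)\le2\log(w')^*(s)$.

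Call a family of random variables \emph{of log-normal type} if its members satisfy $Y^*\le e_\lambda$ for a common $\lambda$. If the $K^j_t$ form such a family, in particular if they are bounded, then (H.3) says exactly that $\varpi_j,w_j\in\cW$.

The class $\cW$ contains every absolutely continuous distortion with $w'\in L^r$ for some $r>1$, such as that of Tversky and Kahneman. For Prelec's function, $w'\in L^r$ away from $0$ for some $r>1$. Near $0$, with $x=\log(1/s)$, the defining integral is
$\int^\infty\alpha x^{\alpha-1}\exp(-x^\alpha+\lambda(1+o(1))\sqrt x)\,dx$.
So this function belongs to $\cW$ if and only if $\alpha>1/2$.
\end{remark}

We now describe the multipliers. A \emph{tie} of $\xi$ is an event $A=\{\xi=y\}$ of positive probability. It occupies the interval of ranks
\[
I_A=(a_A,a_A+\PP(A)),\qquad a_A=\PP(\xi>y).
\]
Let $\Omega_\xi$ be the complement of the union of the ties. The function $\xi^\dn$ has the law of $\xi$, and $\PP(\xi>\xi^\dn(s))\le s\le\PP(\xi\ge\xi^\dn(s))$. Hence
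\begin{equation}\label{unif}
1-F_\xi(\xi)\ \text{ maps }\ \PP|_{\Omega_\xi}\ \text{ to Lebesgue measure on }\ (0,1)\setminus\textstyle\bigcup_AI_A .
\end{equation}

\begin{definition}\label{weights}
Let $w$ be absolutely continuous and let $\xi,\tau$ be real random variables. The set $\cM_w(\xi,\tau)$ of \emph{decision weights} for the payoff $\xi$ and the \emph{tie-breaker} $\tau$ consists of the integrable random variables $\eta$ such that
\begin{itemize}
\item[(D.1)] $\eta=w'(1-F_\xi(\xi))$ a.s. on $\Omega_\xi$;
\item[(D.2)] for every tie $A$ and every $z\in\R$,
\[
\E[\eta;A]=\int_{I_A}w'\,ds,\qquad \E[(\eta-z)^+;A]\le\int_{I_A}(w'-z)^+ds;
\]
\item[(D.3)] for every tie $A$ and every $z\in\R$,
\[
\E[\eta;A\cap\{\tau>z\}]\ge w\big(a_A+\PP(A\cap\{\tau>z\})\big)-w(a_A).
\]
\end{itemize}
For an $\R^k$-valued progressive process $\tau$, let $\cM(\tau)$ be the set of $\R^k$-valued progressive processes $\eta$ with $\eta^j_t\in\cM_{w_{j,t}}(\bar\xi^j_t,\tau^j_t)$ for all $j$ and $\mu$-a.e. $t$.
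\end{definition}

Without ties the only weight is the one used in \cite{LX}. Condition (D.2) says that $\eta$ on $A$ is dominated in convex order by $w'$ on $I_A$. In particular $\eta\ge0$ for a distortion, and $\eta=1$ for $w(s)=s$. For convex $w$, descriptions of the supergradients of $V_w$ by such orderings go back to Carlier and Dana \cite{CD}. Condition (D.3) carries the additional information when $w$ is not convex.

Given $\eta$, the Hamiltonian and the adjoint equation are
\[
H(t,x,u,c)=p_t\cdot b(t,x,u,c)+\sum_iq^i_t\cdot\sigma^i(t,x,u)+\sum_j\eta^j_tf_j(t,x,u,c),
\]
\begin{equation}\label{adj}
dp_t=-\bar H_x(t)\,dt+\sum_iq^i_t\,dW^i_t,\qquad p_T=\sum_j\eta^j_T\,g_{j,x}(\bar X_T).
\end{equation}
Let $\Gamma$ be the matrix process with $d\Gamma=\bar b_x\Gamma dt+\sum_i\bar\sigma^i_x\Gamma dW^i$ and $\Gamma_0=I$. A \emph{solution} of \eqref{adj} is a progressive pair $(p,q)$ satisfying it, with $p$ continuous, $\int_0^T|q|^2dt<\infty$ a.s., and $\Gamma^\top p$ of class (D).

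The global condition compares $\bar c$ with other $G$-valued progressive processes $c$. Put $\xi^{j,c}_t=f_j(t,\bar X_t,\bar u_t,c_t)$ and
\[
\Delta b^c_t=b(t,\bar X_t,\bar u_t,c_t)-\bar b(t),\qquad
\Delta V^c_t=\sum_j\big(V_{\varpi_j}(\xi^{j,c}_t)-V_{\varpi_j}(\bar\xi^j_t)\big).
\]
We call $c$ a \emph{competitor} if $\Delta b^c$ is bounded, the $\xi^{j,c}$ satisfy \eqref{adm}, and
\begin{equation}\label{comp}
|f_j(t,x,\bar u_t,c_t)-\xi^{j,c}_t|\le K^{j,c}_t\chi(|x-\bar X_t|),\qquad x\in\R^n,
\end{equation}
with progressive processes $K^{j,c}$ satisfying \eqref{H3}. Competitors are plentiful. If \eqref{comp} holds with merely finite $K^{j,c}$, we obtain one by using $c$ where $|\Delta b^c|+\sum_j(|\xi^{j,c}-\bar\xi^j|+K^{j,c})\le N$, and $\bar c$ elsewhere.

\begin{theorem}\label{main}
Assume {\rm(H.1)--(H.3)} and let $(\bar u,\bar c)$ be optimal. Then for every $\R^k$-valued progressive process $\tau$ there is $\eta\in\cM(\tau)$ such that \eqref{adj} has a unique solution $(p,q)$, and
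\begin{align}
&\bar H_u(t)\cdot(u-\bar u_t)\le0\quad\text{for all }u\in U,\quad dt\otimes\PP\text{-a.e. on }\{\delta>0\},\label{mp1}\\
&\E[p_t\cdot\Delta b^c_t]+\Delta V^c_t\le0\quad\text{for a.e. }t,\quad\text{for every competitor }c.\label{mp2}
\end{align}
For any admissible control satisfying {\rm(H.1)--(H.3)}, this conclusion holds if and only if the right derivative of $J$ is nonpositive along all the perturbations \eqref{pert} below, which are convex in $u$ and of spike type in $c$.
\end{theorem}

By Remark \ref{remW}, the theorem applies to all distortions in $\cW$ when the payoffs are differentiable and uniformly Lipschitz in $x$. It holds in this generality for no other distortion.

\begin{theorem}\label{sharp}
Let $w\notin\cW$ be a distortion, with a.e. derivative $w'$. There is a problem with $n=m=d=1$, compact $U$, no control $c$, a linear state equation with bounded deterministic coefficients, and
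\[
J(u)=\E\int_0^Tf(t,u_t)\,dt+V_w(g(X_T)),
\]
where $f$ is linear in $u$ and $g(\omega,\cdot)$ is smooth and $1$-Lipschitz, with the following property. It has an optimal control for which $\bar\xi=g(\bar X_T)$ is uniformly distributed, and no solution of \eqref{adj} with $p_T=w'(1-F_{\bar\xi}(\bar\xi))g_x(\bar X_T)$ satisfies \eqref{mp1}. Here $\delta_t=1$ for $t<T$.
\end{theorem}

The integrability that defines $\cW$ was identified by Hu and Tang \cite{HT} in the existence theory of backward equations with linear growth. The first counterexample in our proof rests on the same log-normal obstruction as theirs.

For the model of Liang and Xiong we obtain the following.

\begin{corollary}\label{cor}
Let $n=m=d=1$ and $x_0>0$, with no control $c$. Let $b,\sigma$ satisfy {\rm(H.1)} and vanish at $x=0$. Let
\[
J(u)=\int_0^T\big[V_{\varpi_+}(\zeta_+(u_t^+))-V_{\varpi_-}(\zeta_-(u_t^-))\big]dt+V_w(l(X_T)),
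\]
where $\varpi_\pm,w\in\cW$ are distortions, and $\zeta_\pm,l$ are continuous, concave and strictly increasing on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at zero. Then {\rm(H.2)} and {\rm(H.3)} hold for every admissible control.

If $\bar u$ is optimal, then for every progressive $\tau=(\tau^1,\tau^2)$ there are progressive processes $\eta^\pm$ and an $\cF_T$-measurable $\eta_T\in\cM_w(\bar X_T,\tau^1_T)$, with $\eta^+_t\in\cM_{\varpi_+}(\bar u^+_t,\tau^1_t)$ and $-\eta^-_t\in\cM_{-\varpi_-}(\bar u^-_t,\tau^2_t)$ for a.e. $t$, such that the adjoint pair with $p_T=\eta_Tl'(\bar X_T)$ satisfies
\begin{equation}\label{LXeq}
p_t\bar b_u(t)+q_t\bar\sigma_u(t)=-\eta^\pm_t\,\zeta_\pm'(\bar u^\pm_t)\quad\text{a.e. on }\{\pm\bar u_t>0,\ \bar u_t\in\operatorname{int}U\}.
\end{equation}
If moreover $\zeta_+'(0+)=\infty$, $\varpi_+$ is strictly increasing and $U$ contains a positive number, then $\bar u\ne0$, $dt\otimes\PP$-a.e.
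\end{corollary}

\begin{remark}
Under the continuity assumptions of \cite{LX}, the weights in \eqref{LXeq} and in $p_T$ are given by (D.1), and $\bar u_t$ does not charge a nonzero endpoint of $U$. Then \eqref{LXeq} is the identity in their main theorem. Our Lipschitz condition is the boundedness of $b_x,\sigma_x$ that their proof uses, and coefficients given for $x\ge0$ extend by odd reflection. We maximize over a larger class of controls, but \eqref{LXeq} needs optimality only against sign-preserving convex perturbations, as in their proof. The last assertion deals with the set $\{\bar u=0\}$, on which their theorem says nothing.
\end{remark}

\section{Proof of the Main Result}

We first compute the directional derivative of $V_w$ at an arbitrary payoff. Next we show that the variations of the state have log-normal tails, which lets us differentiate $J$. The derivative is neither linear nor concave in the direction. It is, however, additive on directions that order each tie in the same way, and this is enough for a separation argument.

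For absolutely continuous $w$ put
\[
\|Y\|_w=\int_0^1\varrho_w\,Y^*\,ds .
\]
Write $Y\prec Y'$ if $\int_0^rY^*ds\le\int_0^r(Y')^*ds$ for all $r$. We use the following facts from \cite[Chapters 2 and 3]{BS}.
\begin{itemize}
\item[(R.1)] (Hardy and Littlewood) $\E|YY'|\le\int_0^1Y^*(Y')^*ds$. On an atomless space, $\int_0^rY^*ds=\sup_{\PP(B)=r}\E[|Y|;B]$. Consequently $Y+Y'\prec Y^*+(Y')^*$ and $YY'\prec Y^*(Y')^*$.
\item[(R.2)] (Hardy) If $Y\prec Y'$ and $\varrho\ge0$ is nonincreasing, then $\int_0^1\varrho Y^*ds\le\int_0^1\varrho(Y')^*ds$.
\item[(R.3)] (Lorentz and Shimogaki) $Y^*-(Y')^*\prec Y-Y'$ for integrable $Y,Y'$.
\end{itemize}

\begin{lemma}\label{L1}
$\|\cdot\|_w$ is a norm. For all random variables $\xi,Y,K$, and every $\eta$ satisfying {\rm(D.1)} and {\rm(D.2)},
\begin{gather}
\int_0^1|(\xi+Y)^\dn-\xi^\dn|\,|w'|\,ds\le\|Y\|_w,\label{lip}\\
\|KY\|_w\le\int_0^1\varrho_wK^*Y^*ds,\qquad \E|\eta Y|\le\|Y\|_w.\label{prod}
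\end{gather}
\end{lemma}

\begin{proof}
The triangle inequality and the first part of \eqref{prod} follow from (R.1) and (R.2).

If $\xi$ and $Y$ are bounded, add a constant to $\xi$ so that $\xi$ and $\xi+Y$ are nonnegative. Then $(\xi+Y)^\dn-\xi^\dn\prec Y$ by (R.3), and (R.1), (R.2) give \eqref{lip}. In general, truncate $\xi$ and $\xi+Y$ at $\pm N$. Truncation commutes with $\dn$ and does not increase distances, so Fatou's lemma applies.

The two parts of (D.2) also give $\E[(z-\eta)^+;A]\le\int_{I_A}(z-w')^+ds$. With (D.1) and \eqref{unif}, we get $\E(|\eta|-z)^+\le\int_0^1(|w'|-z)^+ds$ for $z\ge0$. Since $\int_0^r\eta^*ds=\inf_{z\ge0}\{rz+\E(|\eta|-z)^+\}$, it follows that $\eta\prec w'$. Now use (R.1) and (R.2).
\end{proof}

For a tie $A$, let $Y_A$ be the nonincreasing function on $I_A$ whose distribution under Lebesgue measure is that of $Y$ under $\PP|_A$. For bounded $Y$ define
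\begin{equation}\label{DA}
\begin{split}
D_A(Y)&=\int_{I_A}Y_A\,w'\,ds\\
&=\int_\R\big[w\big(a_A+\PP(A\cap\{Y>z\})\big)-w\big(a_A+\PP(A)\one_{z<0}\big)\big]dz .
\end{split}
\end{equation}
The two expressions agree by Fubini's theorem and the identity $y=\int_\R(\one_{z<y}-\one_{z<0})dz$.

\begin{lemma}\label{L2}
For every random variable $\xi$ and every $Y$ with $\|Y\|_w<\infty$, the limit
\[
D_w(\xi;Y)=\lim_{\ep\dn0}\frac1\ep\int_0^1\big((\xi+\ep Y)^\dn-\xi^\dn\big)w'\,ds
\]
exists. It is positively homogeneous and $1$-Lipschitz in $Y$ for $\|\cdot\|_w$. For bounded $Y$,
\begin{equation}\label{D}
D_w(\xi;Y)=\E\big[w'(1-F_\xi(\xi))Y;\Omega_\xi\big]+\sum_AD_A(Y).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lip} the quotients are $1$-Lipschitz in $Y$. Truncations of $Y$ converge to $Y$ in $\|\cdot\|_w$. So it suffices to prove convergence to \eqref{D} for bounded $Y$. The quotients and the right side of \eqref{D} are then linear in $w'$ and bounded by $\|Y\|_\infty\|w'\|_{L^1}$, the latter by \eqref{unif}. We may therefore assume that $w'$ is continuous on $[0,1]$.

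We start from the mean value identity used in \cite{LX}. Let $S_\ep(y)=\PP(\xi+\ep Y>y)$ and $m_\ep(y)=\int_0^1w'(rS_\ep(y)+(1-r)S_0(y))dr$. Since $\xi^\dn(s)>y$ if and only if $s<S_0(y)$, and likewise for $\xi+\ep Y$, the quotient equals
\begin{align*}
\frac1\ep\int_\R\big[w(S_\ep(y))-w(S_0(y))\big]dy&=\frac1\ep\int_\R m_\ep(y)\big(S_\ep(y)-S_0(y)\big)dy\\
&=\E\int_\R m_\ep(\xi+\ep z)\,(\one_{z<Y}-\one_{z<0})\,dz .
\end{align*}
For fixed $x$ and $z$, as $\ep\dn0$,
\begin{align*}
S_\ep(x+\ep z)&\to\PP(\xi>x)+\PP(\xi=x,\,Y>z),\\
S_0(x+\ep z)&\to\PP(\xi>x)+\PP(\xi=x)\one_{z<0}.
\end{align*}
On $\Omega_\xi$, therefore, $m_\ep(\xi+\ep z)\to w'(1-F_\xi(\xi))$. On a tie $A$, it tends to the average of $w'$ between the two arguments of $w$ in \eqref{DA}. The difference of those arguments is $\E[\one_{z<Y}-\one_{z<0};A]$. Dominated convergence gives \eqref{D}.
\end{proof}

We turn to the state equation. Families of log-normal type are bounded in every $L^r$, $r<\infty$. They are stable under sums, products and positive powers, because $(|Y|\vee|Y'|)^*(s)\le Y^*(s/2)\vee(Y')^*(s/2)$ and $e_\lambda(s/2)\le e_{2\lambda}(s)$.

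\begin{lemma}\label{L3}
Let $dY=\alpha\,dt+\beta\,dW$ be a vector It\^o process with $|Y_0|\le C$, $|\alpha_t|\le a(t)(1+|Y_t|)$ and $|\beta_t|\le C(1+|Y_t|)$, where $a$ is deterministic and $\int_0^Ta\,dt\le C$. Then $(\sup_t|Y_t|)^*\le e_\lambda$. If $|\beta|\le C$, then $(\sup_t|Y_t|)^*\le\log e_\lambda$. In both cases $\lambda$ depends only on $C$, $T$ and the dimension.
\end{lemma}

\begin{proof}
A continuous local martingale $M$ with $M_0=0$ and $\langle M\rangle_T\le C'$ satisfies $\PP(\sup M>r)\le e^{-r^2/(2C')}$. Thus $(\sup M)^*(s)\le\sqrt{2C'\log(1/s)}$. By It\^o's formula, $\log(1+|Y|^2)$ has drift at most $4a+2C^2$ and diffusion coefficient bounded by $4C$. This proves the first claim. For the second, Gronwall's inequality bounds $\sup|Y|$ by a constant times $1+\sup_t|\int_0^t\beta\,dW|$. Apply the martingale bound to each coordinate and its negative.
\end{proof}

In particular $\sup_t|\Gamma_t|$ and $\sup_t|\Gamma_t^{-1}|$ are of log-normal type, since $\Gamma$ and $\Gamma^{-1}$ solve linear equations with bounded coefficients.

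Now we define the perturbations. Let $\Sigma_N$ be the set of $(t,\omega)$ where $\delta_t\ge1/N$ and
\begin{equation}\label{loc}
|\phi(t,\bar X_t,u,\bar c_t)-\bar\phi(t)|\le N|u-\bar u_t|\quad\text{for all }u\in U\text{ with }|u-\bar u_t|<1/N,
\end{equation}
for $\phi=b,\sigma,f_1,\dots,f_k$. By continuity it is enough to test countably many $u$, so $\Sigma_N$ is progressive. By differentiability, these sets increase to $\{\delta>0\}$ up to a null set.

A \emph{variation} $\nu$ consists of
\begin{itemize}
\item a bounded progressive process $v$ with $\bar u+v\in U$, vanishing outside some $\Sigma_N$;
\item finitely many competitors $c^\ell$ and numbers $\alpha_\ell\ge0$ with $\sum_\ell\alpha_\ell\le1$.
\end{itemize}
Let $0<\ep<1$ satisfy $\ep\|v\|_\infty<1/N$. Divide $[0,T)$ into $M$ equal cells, and in each cell choose disjoint intervals of relative lengths $\ep\alpha_\ell$. Let $E^\ell_\ep$ be the union of the $\ell$-th intervals, and put $E_\ep=\bigcup_\ell E_\ep^\ell$ and $\theta^\ell_\ep=\ep^{-1}\one_{E^\ell_\ep}-\alpha_\ell$. Spreading spikes in this way is a classical device; see \cite{LY}.

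The function $\theta^\ell_\ep$ is bounded by $1/\ep$ and has zero integral over each cell. Hence $\sup_t|\int_0^t\theta^\ell_\ep h\,ds|\to0$ as $M\to\infty$, first for step functions $h$ and then for all $h\in L^1$. We fix $M=M(\ep)$ so large that, for all $\ell$,
\begin{equation}\label{chat}
\E\sup_t\Big|\int_0^t\theta^\ell_\ep\,\Delta b^{c^\ell}ds\Big|^2+\Big|\int_0^T\theta^\ell_\ep\,\Delta V^{c^\ell}dt\Big|\le\ep .
\end{equation}
The perturbed control is
\begin{equation}\label{pert}
(u^\ep_t,c^\ep_t)=\begin{cases}(\bar u_t,c^\ell_t),&t\in E^\ell_\ep,\\ (\bar u_t+\ep v_t,\bar c_t),&t\notin E_\ep.\end{cases}
\end{equation}
Its state $X^\ep$ exists, since the equation for $X^\ep-\bar X$ has Lipschitz coefficients that are bounded at the origin. Put $Z^\ep=(X^\ep-\bar X)/\ep$, and let $Z$ solve
\[
dZ=\Big(\bar b_xZ+\bar b_uv+\sum_\ell\alpha_\ell\Delta b^{c^\ell}\Big)dt+\sum_i(\bar\sigma^i_xZ+\bar\sigma^i_uv)\,dW^i,\qquad Z_0=0 .
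\]
Note that $|\bar\phi_uv|\le N|v|$ for $\phi=b,\sigma,f_j$, by \eqref{loc}.

\begin{lemma}\label{L4}
The variables $\sup_t|Z_t|$ and $\chi(\sup_t|Z^\ep_t|)$ form a family of log-normal type, and $\E\sup_t|Z^\ep_t-Z_t|^2\to0$ as $\ep\dn0$.
\end{lemma}

\begin{proof}
Here $C$ denotes constants independent of $\ep$. By (H.1) and \eqref{loc}, the drift of $Z^\ep$ is bounded by $L|Z^\ep|+C(1+\ep^{-1}\one_{E_\ep})$, and $|E_\ep|\le\ep T$. Its diffusion coefficient is bounded by $L|Z^\ep|+C$, and by $C$ if $\sigma$ does not depend on $x$. Lemma \ref{L3} applies to $Z^\ep$ and to $Z$, and gives the first claim for either choice of $\chi$.

The drift of $Z^\ep-Z$ is
\[
\ep^{-1}\big[b(t,X^\ep,u^\ep,c^\ep)-b(t,\bar X+\ep Z,u^\ep,c^\ep)\big]+r^\ep+\sum_\ell\theta^\ell_\ep\Delta b^{c^\ell},
\]
where
\[
r^\ep=-\bar b_xZ-\bar b_uv+\ep^{-1}\begin{cases}b(t,\bar X+\ep Z,\bar u+\ep v,\bar c)-\bar b,&t\notin E_\ep,\\ b(t,\bar X+\ep Z,\bar u,c^\ell)-b(t,\bar X,\bar u,c^\ell),&t\in E^\ell_\ep.\end{cases}
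\]
The first term of the drift is bounded by $L|Z^\ep-Z|$. Also $|r^\ep|\le C(1+|Z|)$, and $r^\ep\to0$ in measure, by differentiability and because $|E_\ep|\to0$. Thus $r^\ep\to0$ in $L^2(dt\otimes\PP)$. The diffusion coefficient has the same decomposition without the last sum. The second claim now follows from \eqref{chat} and the inequalities of Doob and Gronwall.
\end{proof}

Let $\B$ be the normed space of $\R^k$-valued progressive processes, modulo $\mu\otimes\PP$-null sets, with
$\|Y\|=\sum_j\int\|Y^j_t\|_{w_{j,t}}\mu(dt)<\infty$.
Truncations of $Y\in\B$ converge to $Y$, by dominated convergence. Define
\[
\cD(Y)=\sum_j\int D_{w_{j,t}}(\bar\xi^j_t;Y^j_t)\,\mu(dt),\qquad
\langle\eta,Y\rangle=\E\int\eta_t\cdot Y_t\,\mu(dt).
\]
The integrands are measurable, since for any measurable process $\xi$ the set $\{(t,s):\xi_t^\dn(s)>y\}=\{(t,s):s<\PP(\xi_t>y)\}$ is Borel. By Lemma \ref{L2}, $\cD$ is positively homogeneous and $1$-Lipschitz on $\B$. By Lemma \ref{L1}, $|\langle\eta,Y\rangle|\le\|Y\|$ for $\eta\in\cM(\tau)$.

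With a variation $\nu$ we associate
\[
Y^{\nu,j}_t=\bar f_{j,x}(t)\cdot Z_t+\bar f_{j,u}(t)\cdot v_t,\qquad \gamma^\nu=\sum_\ell\alpha_\ell\int_0^T\Delta V^{c^\ell}_tdt .
\]

\begin{lemma}\label{L5}
We have $Y^\nu\in\B$, the controls \eqref{pert} are admissible, and
\[
\lim_{\ep\dn0}\frac{J(u^\ep,c^\ep)-J(\bar u,\bar c)}{\ep}=\cD(Y^\nu)+\gamma^\nu .
\]
\end{lemma}

\begin{proof}
Fix $j$ and omit it from the notation. By (H.2), $|\bar f_x|\le\chi'(0)K$. So $|Y^\nu|\le K(\chi'(0)|Z|+N|v|)$, and $Y^\nu\in\B$ by \eqref{prod} and (H.3).

For all $t\in[0,T]$ put $\tilde\xi^\ep_t=f(t,X^\ep_t,\bar u_t+\ep v_t,\bar c_t)$, and define $R^\ep_t$ by
\[
\tilde\xi^\ep_t=\bar\xi_t+\ep Y^\nu_t+\ep K_tR^\ep_t .
\]
For $\mu$-a.e. $t$, differentiability and Lemma \ref{L4} give $R^\ep_t\to0$ in probability. Hence $(R^\ep_t)^*(s)\to0$ for every $s$. Since $\chi(\ep r)\le\ep\chi(r)$, (H.2) and \eqref{loc} give
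\[
|R^\ep_t|\le\chi(|Z^\ep_t|)+\chi'(0)|Z_t|+2N\|v\|_\infty .
\]
So $(R^\ep_t)^*\le e_\lambda$ with $\lambda$ independent of $t$ and $\ep$. By \eqref{prod}, (H.3) and dominated convergence, $\int\|K_tR^\ep_t\|_{w_t}\mu(dt)\to0$. Together with \eqref{lip} and Lemma \ref{L2}, this shows that
\begin{equation}\label{L1conv}
\ep^{-1}\big(V_{w_t}(\tilde\xi^\ep_t)-V_{w_t}(\bar\xi_t)\big)\to D_{w_t}(\bar\xi_t;Y^\nu_t)\quad\text{in }L^1(\mu).
\end{equation}
Outside $E_\ep$ the perturbed payoff is $\tilde\xi^\ep_t$. Since $\mu(E_\ep)\to0$, \eqref{L1conv} shows that these times contribute $\cD(Y^\nu)$ to the limit, after summing over $j$.

On $E^\ell_\ep$, by \eqref{comp}, the perturbed payoff differs from $\xi^{c^\ell}_t$ by at most $\ep K^{c^\ell}_t\chi(|Z^\ep_t|)$. The $\|\cdot\|_{w_t}$-norm of this difference is at most $\ep k_0(t)$, for an integrable function $k_0$ independent of $\ep$. By \eqref{lip}, the times in $E_\ep$ contribute
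\[
\sum_\ell\ep^{-1}\int_{E^\ell_\ep}\Delta V^{c^\ell}_tdt+O\Big(\int_{E_\ep}k_0\,dt\Big),
\]
which tends to $\gamma^\nu$ by \eqref{chat}. The same bounds and \eqref{lip} give \eqref{adm} for the perturbed control.
\end{proof}

The next lemma is the central step. The auxiliary functional $\cD^\circ$ in its proof is the construction of Michel and Penot \cite{MP}. Conditions with a similar alternation of quantifiers occur in quasidifferential calculus \cite{DR}, where the derivative is assumed to be a difference of sublinear functionals. We need no such decomposition.

\begin{lemma}\label{L6}
Let $\cK\subset\B\times\R$ be convex and contain $(0,0)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\cD(Y)+\gamma\le0$ for all $(Y,\gamma)\in\cK$.
\item[\rm(b)] For every progressive $\tau$ there is $\eta\in\cM(\tau)$ such that $\langle\eta,Y\rangle+\gamma\le0$ for all $(Y,\gamma)\in\cK$.
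\end{itemize}
\end{lemma}

\begin{proof}
Assume (a) and fix $\tau$.

\emph{Step 1: separation.} Let $\mathcal C$ be the convex cone of processes $\Theta^j_t=\vartheta_j(t,\bar\xi^j_t,\tau^j_t)$, where $\vartheta_j$ is bounded, Borel, and nondecreasing in its last variable. On a tie $A=\{\bar\xi^j_t=y\}$ we have $(\Theta^j_t)_A=\vartheta_j(t,y,(\tau^j_t)_A)$ a.e. Hence $\cD$ is additive on $\mathcal C$, by \eqref{DA} and \eqref{D}. It follows that
\[
\mathcal S=\{(\Theta-Y,\ \cD(\Theta)+\gamma):\ \Theta\in\mathcal C,\ (Y,\gamma)\in\cK\}
\]
is convex. It contains the origin. Put
\[
\cD^\circ(Y)=\sup_{Y'\in\B}\big[\cD(Y'+Y)-\cD(Y')\big].
\]
This functional is sublinear and $|\cD^\circ(Y)|\le\|Y\|$. By density, the supremum may be taken over bounded $Y'$. By (a),
\[
\cD^\circ(\Theta-Y)\ge\cD(\Theta)-\cD(Y)\ge\cD(\Theta)+\gamma .
\]
So $\mathcal S$ does not meet the open convex cone $\mathcal O=\{(Y,r):r>\cD^\circ(Y)\}$. The Hahn--Banach theorem separates the two sets. The origin lies in $\mathcal S$ and in the closure of $\mathcal O$, so the separating functional can be taken positive on $\mathcal O$ and nonpositive on $\mathcal S$. Since $(0,1)\in\mathcal O$, we may write it as $(Y,r)\mapsto r-\Lambda(Y)$ with $\Lambda\in\B^*$. Thus
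\begin{equation}\label{sep}
\Lambda\le\cD^\circ\ \text{ on }\B,\qquad \Lambda\ge\cD\ \text{ on }\mathcal C,\qquad \Lambda(Y)+\gamma\le0\ \text{ on }\cK .
\end{equation}

\emph{Step 2: representation.} If progressive sets decrease to a $\mu\otimes\PP$-null set, the norms of their indicators tend to $0$, because each $\varrho_{w_{j,t}}$ is integrable. So each coordinate of $\Lambda$ defines a finite signed measure on the progressive $\sigma$-field, absolutely continuous with respect to $\mu\otimes\PP$. The Radon--Nikodym theorem gives an integrable progressive $\eta$ with $\Lambda(Y)=\langle\eta,Y\rangle$ for bounded $Y$.

\emph{Step 3: $\eta\in\cM(\tau)$.} Fix $j$, omit it, and use test processes whose other coordinates vanish. The set $\{(t,\omega):\omega\in\Omega_{\bar\xi_t}\}$ is progressive, since $(t,y)\mapsto\PP(\bar\xi_t=y)$ is Borel. If $Y$ is bounded and supported in this set, \eqref{D} gives
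\[
\cD^\circ(\pm Y)=\pm\,\E\int w_t'(1-F_{\bar\xi_t}(\bar\xi_t))Y_t\,\mu(dt).
\]
The first inequality of \eqref{sep} now gives (D.1) for $\mu$-a.e. $t$.

Fix rationals $r\in(0,1)$ and $z$. Let $A_t=\{\bar\xi_t=\bar\xi_t^\dn(r)\}$, whose indicator is progressive. Let $E$ be any Borel set of times at which $\PP(A_t)>0$. We use three test processes.

First take $Y=\pm\one_E(t)\one_{A_t}$. For a tie $A$ and bounded $Y'$ we have $D_A(Y'\pm\one_A)-D_A(Y')=\pm\int_{I_A}w_t'ds$. Since $\Lambda\le\cD^\circ$ and $E$ is arbitrary, the equality in (D.2) holds for $A_t$, for $\mu$-a.e. $t$ with $\PP(A_t)>0$.

Next take $Y=\one_E(t)\one_{B_t}$ with $B_t=A_t\cap\{\eta_t>z\}$. For $B\subset A$, the function $h=(Y'+\one_B)_A-Y'_A$ takes values in $[0,1]$ and has integral $\PP(B)$. Therefore
\[
D_A(Y'+\one_B)-D_A(Y')=\int_{I_A}hw_t'\,ds\le z\,\PP(B)+\int_{I_A}(w_t'-z)^+ds .
\]
In the same way, $\Lambda\le\cD^\circ$ gives the inequality in (D.2) for $A_t$ and $z$.

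Finally take $\Theta=\one_E(t)\one_{A_t\cap\{\tau_t>z\}}$, which belongs to $\mathcal C$. Since $D_A(\one_B)=w_t(a_A+\PP(B))-w_t(a_A)$ for $B\subset A$, the inequality $\Lambda(\Theta)\ge\cD(\Theta)$ gives (D.3) for $A_t$ and $z$.

Discard the countably many exceptional sets of times. Every tie of $\bar\xi_t$ equals $A_t$ for some rational $r$, and the expressions in (D.2) and (D.3) are right-continuous in $z$. Hence $\eta\in\cM(\tau)$. Now $\langle\eta,\cdot\rangle$ is continuous on $\B$, so it equals $\Lambda$ everywhere. The last part of \eqref{sep} is (b).

\emph{Step 4: the converse.} Assume (b), let $(Y,\gamma)\in\cK$, and take the weight $\eta$ that corresponds to $\tau=Y$. Let $Y'$ be a coordinatewise truncation of $Y$. Omitting $j$ and $t$, each event $\{Y'>z\}$ is $\{\tau>z\}$, $\emptyset$ or $\Omega$. By (D.2), (D.3) and \eqref{DA}, on each tie $A$,
\[
\E[\eta Y';A]=\int_\R\big(\E[\eta;A\cap\{Y'>z\}]-\E[\eta;A]\one_{z<0}\big)dz\ge D_A(Y').
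\]
With (D.1) and \eqref{D} this gives $\cD(Y')\le\langle\eta,Y'\rangle$. Removing the truncation, we get $\cD(Y)+\gamma\le\langle\eta,Y\rangle+\gamma\le0$.
\end{proof}

It remains to express $\langle\eta,Y^\nu\rangle$ through the adjoint pair. The data of \eqref{adj} need not lie in any $L^r$ with $r>1$, so we argue directly.

\begin{lemma}\label{L7}
For $\eta\in\cM(\tau)$, equation \eqref{adj} has a unique solution, and $\sup_t\E|p_t|<\infty$. For every variation $\nu$ there are increasing stopping times $T_N$, a.s. equal to $T$ for large $N$, such that
\begin{equation}\label{dual}
\begin{split}
\langle\eta,Y^\nu\rangle+\gamma^\nu={}&\lim_{N\to\infty}\E\int_0^{T_N}\bar H_u\cdot v\,dt\\
&+\sum_\ell\alpha_\ell\int_0^T\big(\E[p_t\cdot\Delta b^{c^\ell}_t]+\Delta V^{c^\ell}_t\big)dt .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $h_t=\sum_j\eta^j_t\bar f_{j,x}(t)$ and $\Xi=\int|h_t|\mu(dt)$. Since $|h|\le\chi'(0)\sum_j|\eta^j|K^j$, both parts of \eqref{prod} and (H.3) give
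\begin{equation}\label{Xi}
\E[\Xi\,|Y|]<\infty\quad\text{for every random variable $Y$ of log-normal type.}
\end{equation}
By It\^o's formula, the differential equation in \eqref{adj} is equivalent to
\[
d(\Gamma^\top p)=-\Gamma^\top h\,dt+\sum_i\Gamma^\top\big(q^i+(\bar\sigma^i_x)^\top p\big)dW^i .
\]
The variable $\int|\Gamma^\top h|\,d\mu$ is integrable by \eqref{Xi}. If $\Gamma^\top p$ is of class (D), we must therefore have
\[
\Gamma_t^\top p_t=\E\Big[\Gamma_T^\top h_T+\int_t^T\Gamma_s^\top h_s\,ds\,\Big|\,\cF_t\Big].
\]
Conversely, this formula and the representation theorem for Brownian local martingales define a solution, and they determine $q$.

Let $Y=\sup|\Gamma|\,\sup|\Gamma^{-1}|\,(1+\sup|Z|)$, which is of log-normal type. For every stopping time $T'\le T$,
\[
|p_{T'}|\,(1+|Z_{T'}|)\le\E[\Xi Y\,|\,\cF_{T'}].
\]
So $p$ and $p\cdot Z$ are of class (D). By It\^o's formula,
\[
p_t\cdot Z_t+\int_0^t\Big(h\cdot Z-p\cdot\bar b_uv-\sum_iq^i\cdot\bar\sigma^i_uv-\sum_\ell\alpha_\ell\,p\cdot\Delta b^{c^\ell}\Big)ds
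\]
is a continuous local martingale $M$ on $[0,T]$ with $M_0=0$. Let $T_N$ be the first time that $\langle M\rangle_t+\int_0^t|q|^2ds$ reaches $N$, or $T$ if there is no such time. Then $\E M_{T_N}=0$. The processes $h\cdot Z$, $p\cdot\Delta b^{c^\ell}$ and $\eta^j\bar f_{j,u}\cdot v$ are $dt\otimes\PP$-integrable, and
\[
\langle\eta,Y^\nu\rangle=\E[p_T\cdot Z_T]+\E\int_0^T\Big(h\cdot Z+\sum_j\eta^j\bar f_{j,u}\cdot v\Big)dt .
\]
Letting $N\to\infty$ gives \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cK$ be the set of all pairs $(Y^\nu,\gamma^\nu)$. It contains $(0,0)$. It is convex: given two variations, take the convex combination of the processes $v$ and join the two lists of competitors, with rescaled weights. By Lemma \ref{L5}, condition (a) of Lemma \ref{L6} says that the right derivative of $J$ is nonpositive along all perturbations \eqref{pert}. This is true of an optimal control. By Lemma \ref{L6}, it remains to show that, for a given $\eta\in\cM(\tau)$, conditions \eqref{mp1} and \eqref{mp2} hold if and only if \eqref{dual} is nonpositive for every $\nu$.

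If \eqref{mp1} and \eqref{mp2} hold, both terms on the right of \eqref{dual} are nonpositive. For the other direction, fix $u\in U$ and $N'\ge1$. Use no competitors, and take $v=(u-\bar u)\one_B$ with
\[
B=\Sigma_{N'}\cap\{|u-\bar u|\le N',\ \bar H_u\cdot(u-\bar u)>0\}.
\]
Then $\bar H_u\cdot v\ge0$, and monotone convergence in \eqref{dual} shows that $B$ is null. Letting $N'\to\infty$ and running $u$ through a countable dense subset of $U$, we obtain \eqref{mp1}.

Next let $c$ be a competitor and $E\subset[0,T)$ a Borel set. The process equal to $c$ on $E$ and to $\bar c$ elsewhere is a competitor. Using it with weight $1$ and $v=0$, we get $\int_E(\E[p_t\cdot\Delta b^c_t]+\Delta V^c_t)dt\le0$. This proves \eqref{mp2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In both cases below $T=2$, $x_0=0$ and $\bar u=0$.

\emph{Case 1: $w$ is absolutely continuous.} By \eqref{Weq} there is $\lambda$ with $\int_0^1(w')^*e_\lambda\,ds=\infty$. The variable $\eta=(w')^*(\Phi(-W_1))$ has the law of $w'$. Using the independent variable $W_2-W_1$, sample $R$ from the conditional law of $s\in(0,1)$ given $w'(s)=\eta$. Then $R$ is uniform and $\cF_2$-measurable, and $w'(R)=\eta$. Take
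\[
U=[-1,0],\qquad dX=u\,dt+\lambda X\,dW,\qquad f=0,\qquad g(x)=1-R+\arctan x .
\]
Every control gives $X_2\le0$, so $\bar u=0$ is optimal. We have $\bar\xi=1-R$ and $p_2=\eta$. Since $\bar H_u=p$, condition \eqref{mp1} forces $p\ge0$. Then $\Gamma p$, with $\Gamma_t=\exp(\lambda W_t-\lambda^2t/2)$, is a nonnegative local martingale. Hence
\[
p_0\ge\E[\Gamma_2\eta]=\E[\Gamma_1\eta]=e^{-\lambda^2/2}\int_0^1(w')^*(s)\,e^{-\lambda\Phi^{-1}(s)}ds .
\]
The last integral is infinite, because $-\Phi^{-1}(s)\ge\sqrt{\log(1/s)}$ for small $s$. But $p_0$ is a finite constant. This contradiction does not even use the class (D) condition.

\emph{Case 2: $w$ is not absolutely continuous.} Then $\int_0^1w'ds<1$. By continuity there is $r\in(0,1/2)$ with $\theta:=w(1-r)-w(r)>\int_0^1w'ds$. Let $\bar\xi=\Phi(W_2-W_1)$ and take
\[
U=[-r,0],\qquad dX=u\one_{t\le1}\,dt,\qquad f(t,u)=-\theta u\one_{t\le1},\qquad g(x)=\bar\xi+x .
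\]
For any control, $Y=-X_2$ lies in $[0,r]$ and is independent of $\bar\xi$. So $\PP(\bar\xi-Y>y)=1-y-\E Y$ for $0<y<1-r$. It follows that $(\bar\xi-Y)^\dn=\bar\xi^\dn-\E Y$ on $(r,1-r)$. Elsewhere $(\bar\xi-Y)^\dn\le\bar\xi^\dn$. Therefore
\[
J(u)=\theta\,\E Y+V_w(\bar\xi-Y)\le V_w(\bar\xi)=J(0).
\]
The only solution of \eqref{adj} is the martingale with $p_2=w'(1-\bar\xi)$. For $t\le1$ it gives $\bar H_u(t)=\int_0^1w'ds-\theta<0$, and \eqref{mp1} fails at $u=-r$.
\end{proof}

We shall use an elementary bound. If $\zeta$ is concave and nondecreasing on $[0,\infty)$ and $\zeta(0)=0$, then
\begin{equation}\label{chord}
|\zeta(z^+)-\zeta(y^+)|\le\frac{\zeta(|y|)}{|y|}\,|z-y|,\qquad z\in\R,\ y\ne0 .
\end{equation}
For $y>0$, every chord of $\zeta$ with an endpoint at $y$ has slope at most $\zeta(y)/y$. For $y<0<z$, use $\zeta(z)\le\zeta(z+|y|)\le(z+|y|)\zeta(|y|)/|y|$. In the remaining case the left side is zero.

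\begin{proof}[Proof of Corollary \ref{cor}]
Since $|b|,|\sigma|\le L|x|$, the state solves a homogeneous linear equation with bounded coefficients. So it is positive, and $1/\bar X_T$ is of log-normal type by Lemma \ref{L3}. Take
\begin{gather*}
(f_1,\varpi_1)=(\zeta_+(u^+),\varpi_+),\qquad (f_2,\varpi_2)=(\zeta_-(u^-),-\varpi_-),\\
(g_1,w_1)=(l(x^+),w),\qquad g_2=w_2=0 .
\end{gather*}
By \eqref{chord}, (H.2) holds with $\delta_t=|\bar u_t|/2$ for $t<T$, with
\[
K^1_T=1+l(\bar X_T)/\bar X_T\le1+l(1)(1+1/\bar X_T),
\]
and with all other $K^j_t$ equal to $1$. Remark \ref{remW} gives (H.3). A strictly increasing transformation of $\xi$ does not change $\cM_w(\xi,\tau)$, so \eqref{LXeq} follows from \eqref{mp1}.

For the last assertion, suppose that $\{\bar u=0\}$ is not null, and let $0<u_0\in U$. For some $N$, the set $B$ where $t<T$, $\bar u_t=0$ and \eqref{loc} holds for $b$ and $\sigma$ is not null. Let $B_t$ denote its sections, and use the control $\bar u+\ep u_0\one_B$. The loss term does not change. The terminal term changes by $O(\ep)$, by Lemma \ref{L3}, \eqref{lip} and \eqref{prod}. The gain payoff becomes $\bar\xi^1_t+\zeta_+(\ep u_0)\one_{B_t}$. By Lemma \ref{L2} and dominated convergence, the gain term increases by
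\[
\zeta_+(\ep u_0)\Big(\int_0^T\big[\varpi_+\big(\PP(\bar u_t>0)+\PP(B_t)\big)-\varpi_+\big(\PP(\bar u_t>0)\big)\big]dt+o(1)\Big).
\]
The integral is positive and $\zeta_+(\ep u_0)/\ep\to\infty$. This contradicts optimality.
\end{proof}

\section{Application}

The first example verifies the hypotheses for $S$-shaped utilities of several variables. The second recovers a known optimal portfolio that has an atom. The third shows that (D.3) cannot be dropped.

\begin{example}[Utilities of several variables]
Let $\psi(t,x,u,c)$ be a real outcome, such as $c-x^2$ in Example \ref{ex2}, where $x^2$ is the second coordinate. Assume that $\psi$ is differentiable in $(x,u)$ and $L$-Lipschitz in $x$. Take the payoffs $f_1=\zeta_+(\psi^+)$ and $f_2=\zeta_-(\psi^-)$, with $\zeta_\pm$ as in Corollary \ref{cor}. They may be running or terminal.

Suppose that $\bar\psi(t)\ne0$, $\mu\otimes\PP$-a.e. By continuity, we can choose a progressive $\delta$, a.e. positive for $t<T$, such that $|\psi(t,\bar X_t,u,\bar c_t)-\bar\psi(t)|\le|\bar\psi(t)|/2$ on $U_t$. By \eqref{chord}, (H.2) holds with
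\[
K^j_t=1+2L\,\frac{\zeta_+(|\bar\psi(t)|)+\zeta_-(|\bar\psi(t)|)}{|\bar\psi(t)|}.
\]
The perturbed outcome is free to cross zero.

Now let $\zeta_\pm$ be multiples of $y^\gamma$ with $0<\gamma<1$, and let the distortions be of Tversky--Kahneman form with exponents at least $\beta$. Suppose that $\PP(|\bar\psi(t)|\le r)\le Cr$ for all $r>0$ and $\mu$-a.e. $t$. Atoms away from zero are allowed. Then $(K^j_t)^*(s)\le C's^{\gamma-1}$ and $\varrho_{w_{j,t}}(s)\le C's^{\beta-1}$. So (H.3) holds whenever
\[
\beta+\gamma>1 .
\]
The estimates of \cite{TK}, namely $\gamma=0.88$ and distortion exponents $0.61$ and $0.69$, satisfy this inequality.
\end{example}

In the next two examples $T=1$, $\theta>0$, and
\begin{gather*}
\rho_t=e^{-\theta W_t-\theta^2t/2},\qquad R=\Phi(-W_1),\\
\varphi(s)=\E[\rho_1;R\le s]=\Phi(\Phi^{-1}(s)-\theta).
\end{gather*}

\begin{example}[The concave envelope]\label{exBS}
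We return to Example \ref{ex1}, with zero interest and unit volatility. Let $u\in\R$ be the proportion held in the stock and let $X$ be the logarithm of wealth:
\[
dX=(\theta u-u^2/2)\,dt+u\,dW,\qquad J(u)=V_w(e^{\gamma X_1}/\gamma),\qquad0<\gamma<1 .
\]
Hypotheses (H.1) and (H.2) hold with $\chi(r)=e^r-1$ and $K_T=1+e^{\gamma\bar X_1}/\gamma$. Let $\bar u$ be an optimal control satisfying (H.3). Condition \eqref{mp1} reads $q=p(\bar u-\theta)$. Hence $p_t=\lambda\rho_te^{\bar X_t}$ for a constant $\lambda$, and
\[
\eta=\lambda\rho_1e^{(1-\gamma)\bar X_1}.
\]
Here $\lambda>0$, since $\E\eta=1$. By the rearrangement argument of \cite{JZ}, optimal wealth has the form $e^{\bar X_1}=Q(R)$ with $Q$ nonincreasing. Choose $\tau=-R$. Then (D.1)--(D.3) give $\E[\eta;R\le s]\ge w(s)$, with equality outside the intervals on which $Q$ is constant.

Define $\Psi$ by $\Psi(\varphi(s))=\E[\eta;R\le s]$. Then $\Psi'(\varphi(s))=\lambda Q(s)^{1-\gamma}$ a.e. So $\Psi$ is concave, lies above $w\circ\varphi^{-1}$, and is affine on each interval where the two differ. It is therefore the concave envelope of $w\circ\varphi^{-1}$, and
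\[
e^{\bar X_1}=\big(\Psi'(\varphi(R))/\lambda\big)^{1/(1-\gamma)} .
\]
This is the formula of Xia and Zhou \cite{XZ} and Xu \cite{Xu}. It has an atom whenever $w\circ\varphi^{-1}$ is not concave. That is the case for the functions \eqref{TKP}, where $w'/\varphi'\to\infty$ at $1$. It is also the case for $w(s)=s^2$, where $w'/\varphi'\to0$ at $0$. For this last distortion the wealth given by the formula is bounded, so it satisfies (H.3). On a tie, $\eta$ is proportional to $\rho_1$. Hence no weight that is a function of the payoff, such as $w'(1-F_\xi(\xi))$, can replace $\eta$.
\end{example}

\begin{example}[When it is optimal not to invest]
Let $w\in\cW$ be a distortion, and let
\[
U=[-1,1],\qquad dX=u(\theta\,dt+dW),\qquad X_0=0,\qquad J(u)=V_w(X_1).
\]
We test $\bar u=0$, for which the only tie is $\Omega$. Condition \eqref{mp1} reads $q=-\theta p$. Since $\E\eta=1$, this forces $\eta=\rho_1$. With $\tau=-R$, condition (D.3) becomes $w\le\varphi$.

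This necessary condition is also sufficient. If $w\le\varphi$, then for every control the rearrangement inequality gives
\[
V_w(X_1)\le V_\varphi(X_1)\le\E[\rho_1X_1]=0 .
\]

Now take $w(s)=\Phi(\Phi^{-1}(s)+\theta)$. Then $w'$ has the law of $\rho_1$, so $\eta=\rho_1$ satisfies (D.1), (D.2) and \eqref{mp1}. Moreover $V_w$ is convex and $\rho_1$ is a subgradient of it at $0$. A multiplier rule with Clarke's generalized gradient therefore accepts $\bar u=0$. But $u\equiv1$ gives $J=2\theta>0$. Theorem \ref{main} rejects $\bar u=0$ through (D.3).
\end{example}

\section{Concluding Remarks}

Under (H.1)--(H.3), first-order stationarity for a distorted objective is described exactly by \eqref{adj}, \eqref{mp1} and \eqref{mp2}, with one decision weight for each tie-breaker. Under these hypotheses, this answers the question of \cite{LX} about utilities of several variables. For smooth Lipschitz payoffs, the continuous distortions for which the principle always holds are those of $\cW$.

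Several things are not claimed. We do not prove that optimal controls exist. We do not treat terminal constraints, as \cite{BB} does, or a nonconvex domain for the control in the diffusion, as \cite{P} does. Hypothesis (H.2) requires differentiability in the state along the optimal trajectory. In general this excludes a state-dependent outcome that sits exactly at a singular reference point with positive probability. Finally, Theorem \ref{sharp} concerns the whole class of systems \eqref{state}--\eqref{J}, which includes random payoffs. A particular model may admit distortions outside $\cW$.

\end{document}
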